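# How Much Must a Semantic Similarity Remember? A Receiver–Memory Trade-off for Zero-Shot Wireless Sensing

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zero-shot wireless sensing builds a model for a receiver without labels by averaging the models of $K$ labeled receivers. In the SANSee framework, the coefficients come from a similarity function that is trained on the labeled receivers and compares physical-layer semantics one pair at a time. We ask what this training can achieve and how much it must store. We consider randomly placed receivers whose optimal models form a smooth $s$-dimensional family of constant norm, as they do for linear classifiers under delay, angle and Doppler offsets. For $s\ge3$, the best untrained similarity has mean squared transfer error of order $K^{-4/(s+2)}$. We prove that training can improve this order if and only if it stores $B\gg K^{s/(s+2)}$ bits. Beyond this threshold, the optimal error is $\min\{B,K\}^{-4/s}$ up to logarithmic factors. The lower bound covers every architecture and training algorithm, and assumes no continuity, symmetry or locality of the similarity. For similarities of short range we also determine the logarithmic factor. Finally, for an arbitrary distribution of models, one convex program gives the number of receivers needed by the best untrained similarity, up to absolute constants in that number and in the accuracy.

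**Index Terms:** Distributed wireless sensing, zero-shot transfer learning, semantic similarity, model aggregation, memorization.

## 1 Introduction

Wireless signals depend strongly on where they are recorded, so a gesture recognition model trained at one receiver may fail at another. Collecting labels everywhere is expensive. Zhu, Xiao, Li, Shi and Krunz [1] address this problem with SANSee, which summarizes each receiver by physical-layer semantics such as delays, angles of arrival and Doppler shifts. A neural network scores the similarity between a new receiver and each labeled receiver. The scores then serve as coefficients in a convex combination of the labeled receivers' models.

The network in this design sees two receivers at a time. A good coefficient, however, depends on the whole deployment. If several labeled receivers happen to lie on one side of the target and only one lies on the other, that one needs extra weight. A pairwise score can make this correction only if training has recorded the imbalance in the network's parameters. This raises the following question.

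*How many bits about the deployment must a similarity function store before it outperforms one that was never trained?*

A few bits might seem sufficient, because a similarity may be discontinuous and of long range, so that one stored number could affect many targets. We show that such sharing cannot reduce the cost below a constant number of bits per region of the semantic space. This paper makes three contributions.

- We characterize the best untrained similarity for every distribution of models. The number of receivers it needs is the reciprocal of a quantity that we call the similarity depth, with constants independent of the dimension.
- We determine the trade-off between labeled receivers and stored bits up to logarithmic factors. This is the main result. For $s\ge3$, the threshold at which training starts to help is found up to a constant factor.
- We give a training rule that stores quantized cell statistics, and prove that for $s\ge3$ its memory is optimal up to a constant factor among short-range similarities.

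Section 2 discusses earlier work and Section 3 sets up the problem. Section 4 describes three transfer schemes. Section 5 states the theorems, Section 6 compares the resulting rates, and Section 7 concludes. The theorems are proved in the appendices.

## 2 Related Work

**Zero-Shot Model Transfer:** Widar3.0 [2] transfers across locations through domain-independent features. SANSee [1] instead aggregates personalized models trained as in [3], and AdaGraph [4] averages parameters using domain metadata. The transfer bound in [1, Theorem 2] contains the collaboration parameter as an additive term and gives no rate of convergence in $K$. Generalization upper bounds for unlabeled clients appear in [5], [6]. Our results give rates together with lower bounds for all similarity functions.

**Kernel-Weighted Averaging:** With a fixed similarity, the aggregate is a Nadaraya–Watson or Shepard [7] approximant. The upper rate $K^{-4/(s+2)}$ for noiseless data follows from the bias–variance calculation for Gaussian weights in [8], and we claim no novelty for it. See [9] for recent work on random centers. In dimension two, inverse-square weights form the Hilbert kernel of [10], whose length scale $(K\log K)^{-1/2}$ was identified in [11]. These works analyze prescribed kernels. We optimize over all kernels, including kernels chosen after the sample is seen.

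**Random Convex Hulls:** Coefficients chosen jointly can reach any point in the convex hull of the base models. Hayakawa, Lyons and Oberhauser [12] show that capturing a point of halfspace depth $\alpha$ in $\mathbb R^d$ takes between $1/(2\alpha)$ and $(3d+1)/\alpha$ samples. Hayakawa [13] uses this approach to separate optimized positive weights from equal weights. These are the closest results to our Theorem 1, which is a counterpart for pairwise coefficients. The limiting exponent $4/s$ in Theorem 2 is the classical one for random inscribed polytopes [14]. Minimizing the variance of weights under approximate balance, as in Theorem 1(a), is also the idea behind stable balancing weights [15].

**Memorization in Learning:** Some prediction problems force accurate learners to retain much of their training data [16], and learners that retain little are studied in [17]. Our setting differs because the designer may know every optimal model in advance. Memory is needed only because coefficients are computed pairwise. Our proof uses the distance-to-a-subspace argument of Tao and Vu [18]. We know of no earlier trade-off between the memory of a similarity function and the number of base models.

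## 3 System Model and Problem Formulation

### 3.1 System Model

A receiver with semantics $x\in\mathcal X$ has a local objective $F_x$ with minimizer $\omega(x)\in\mathbb R^d$. As in [1], $F_x$ is $\mu$-strongly convex and $L$-smooth. The excess loss of a model $v$ therefore lies between $\mu/2$ and $L/2$ times $\|v-\omega(x)\|^2$, and we use this squared distance as the error.

The *deployment* $\Phi=(\phi_1,\dots,\phi_K)$ lists the semantics of the labeled receivers, drawn independently from a distribution $P$. Receiver $k$ supplies the base model $\omega(\phi_k)$. A *similarity* is any measurable function $S:\mathcal X\times\mathcal X\to[0,\infty)$. A target $x$ receives the model

$$
\hat\omega(x)=\sum_k\xi_k(x)\,\omega(\phi_k),\qquad \xi_k(x)=\frac{S(x,\phi_k)}{W(x)},\qquad W(x)=\sum_kS(x,\phi_k). \tag{1}
$$

If $W(x)=0$, we set $\hat\omega(x)=0$. Rule (1) includes the normalized coefficients of SANSee, for any embedding and scoring networks.

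Write $Z(x,y)=\omega(y)-\omega(x)$. We call $x$ *$\delta$-served* if $W(x)>0$ and $\|\sum_k\xi_k(x)Z(x,\phi_k)\|\le\delta$.

### 3.2 Physical-layer Semantics

Theorem 1 needs no further assumptions. Theorems 2 and 3 use the following two.

*Assumption 1 (Random Placement):* $\mathcal X$ is the torus $\mathbb R^s/\mathbb Z^s$ with $s\ge2$ and distance $|x-y|$. The distribution $P$ has a density with $0<p_0\le p\le p_1$.

*Assumption 2 (Smooth Models of Constant Norm):* The map $\omega$ is $C^2$, $\|\omega(x)\|=1$ for all $x$, and $\|Z(x,y)\|\ge c_0|x-y|$ for some $c_0>0$.

Assumption 2 arises from the linear phase model used for semantics estimation in [1]. Index the entries of a channel state information (CSI) sample $H$ by integer vectors $i$ listing the subcarrier, antenna and packet. A common normalized offset $x$ in the delay, angle and Doppler parameters acts by the unitary map

$$(U_xH)_i=e^{-2\pi\mathrm j\langle i,x\rangle}H_i .$$

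Delay and angle offsets give $s=2$. Adding a Doppler offset gives $s=3$.

**Proposition 1.** *Suppose receiver $x$ observes $U_xH$, where $H$ has a finite second moment and the joint law of $H$ and its label does not depend on $x$. Let $F_x$ be the cross-entropy risk of a linear classifier plus a ridge penalty. If the indices $i$ at which $\omega(0)$ is nonzero generate $\mathbb Z^s$, then Assumption 2 holds after rescaling.*

*Proof:* Let $U_x$ act on the weight vector of each class. Unitarity gives $F_x(v)=F_0(U_x^{-1}v)$. Hence $\omega(x)=U_x\omega(0)$, which is smooth and has constant norm. If $E_i$ is the squared norm of $\omega(0)$ at index $i$, then

$$\|Z(x,x+t)\|^2=4\sum_iE_i\sin^2(\pi\langle i,t\rangle)\ge16\sum_iE_i\operatorname{dist}(\langle i,t\rangle,\mathbb Z)^2 .$$

Each coordinate of $t$ is a fixed integer combination of the numbers $\langle i,t\rangle$ with $E_i>0$. The required lower bound follows from the triangle inequality. ∎

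Below, $c$ and $C$ denote positive constants that depend only on $s,p_0,p_1$ and $\omega$, and may change between lines. We use two consequences of Assumption 2. First, with $A_x$ the derivative of $\omega$ at $x$, which has rank $s$,

$$\|Z(x,x+t)-A_xt\|\le C|t|^2 . \tag{2}$$

Second, $\|Z(x,y)\|^2=-2\langle\omega(x),Z(x,y)\rangle$. Whenever $W(x)>0$, this gives

$$\sum_k\xi_k(x)\|Z(x,\phi_k)\|^2\le2\|\hat\omega(x)-\omega(x)\| . \tag{3}$$

### 3.3 Problem Formulation

**Definition 1.** A *$B$-bit scheme* consists of a list of at most $2^B$ similarities and a training rule. The list is fixed before the deployment is drawn, and may depend on $K$, $P$ and $\omega$. The training rule sees the deployment, may be randomized, and selects one similarity $\hat S$ to be used for all targets. The *error* of the scheme is $\mathbb E\|\hat\omega(x)-\omega(x)\|^2$, where $x\sim P$ is independent of $(\Phi,\hat S)$.

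Let $\mathcal E(K,B)$ be the infimum of the error over all $B$-bit schemes. Any similarity network whose trained parameters occupy $B$ bits is such a scheme. The case $B=0$ describes the best untrained similarity. Our objective is to determine $\mathcal E(K,B)$.

## 4 Similarity Training and Model Transfer

The following schemes use the density $p$ but do not require knowledge of the map $\omega$.

Two of them rely on an elementary fact. If one point $t_\sigma$ is taken from each of the $2^s$ closed orthants of $\mathbb R^s$, then the convex hull of these points contains $0$. Otherwise some $u$ would satisfy $\langle u,t_\sigma\rangle>0$ for all $\sigma$, which fails in an orthant opposite to $u$. We call convex coefficients representing $0$ *balancing coefficients*, and choose those of least Euclidean norm.

### 4.1 Untrained Similarity

With $r=K^{-1/s}$ and $h=K^{-1/(s+2)}$, define

$$S(x,y)=\frac{\mathbf 1\{|x-y|\le h\}}{p(y)\,(r^2+|x-y|^2)} . \tag{4}$$

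### 4.2 Similarity Trained on Cell Statistics

Divide the torus into $N=n^s$ cubes $Q_j$ of side $a=1/n$ with centers $o_j$. Define

$$m_j=\frac NK\sum_{\phi_k\in Q_j}\frac1{p(\phi_k)},\qquad v_j=\frac NK\sum_{\phi_k\in Q_j}\frac{\phi_k-o_j}{a\,p(\phi_k)},$$

and let $\Delta=(m_j-1,v_j)_{j\le N}\in\mathbb R^{(s+1)N}$. Let $C_1$ be a sufficiently large constant.

**Algorithm 1: Cell-Based Training and Transfer**

1. If $\|\Delta\|_\infty>1/8$ or $\|\Delta\|_1>C_1N\sqrt{N/K}$, replace $\Delta$ by $0$.
2. Round each coordinate of $\Delta$ toward zero to a multiple of $a$. Store the result, denoted $(\tilde m_j-1,\tilde v_j)_{j\le N}$.
3. Form the points $\tilde o_j=o_j+a\tilde v_j/\tilde m_j$. Each $\tilde o_j$ lies in $Q_j$.
4. For a target $x$, take the $2^s$ cells diagonally adjacent to its cell. Let $\beta_j$ be balancing coefficients for the corresponding vectors $\tilde o_j-x$.
5. Set $S(x,y)=\beta_j/(\tilde m_jp(y))$ for $y$ in such a cell $Q_j$, and $S(x,y)=0$ elsewhere.

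### 4.3 Similarity Trained on Receiver Positions

Divide the torus into cubes of side $K^{-3}$ and store the cubes containing $\phi_1,\dots,\phi_N$. This takes $3sN\log_2K$ bits. For a target $x$, identify the torus with $x+[-1/2,1/2)^s$ and select the nearest stored center in each orthant at $x$. Let $S(x,\cdot)$ be the sum of the indicators of the selected cubes, weighted by balancing coefficients. If some orthant contains no stored center, set $S(x,\cdot)=0$.

## 5 Theoretical Results

### 5.1 Transfer Error without Training

Fix a target $x$ and let $Z=Z(x,\phi)$ with $\phi\sim P$.

**Definition 2.** The *similarity depth* of $x$ at accuracy $\delta>0$ is

$$D(\delta)=\min_{\|u\|\le1}\ \mathbb E\,\frac{(\delta+\langle u,Z\rangle)_+^2}{\delta^2+\|Z\|^2}. \tag{5}$$

The integrand is convex in $u$ and at most $2$, so no moment assumption is needed.

**Theorem 1.** *Let $P$ be arbitrary, let $\omega$ be measurable, and let $u$ attain the minimum in (5).*

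*(a) If $D(\delta)>0$, then $x$ is $2\delta$-served with probability at least $1-9/(KD(\delta))$ by the similarity*

$$S(x,y)=\frac{(\delta+\langle u,Z(x,y)\rangle)_+}{\delta^2+\|Z(x,y)\|^2}. \tag{6}$$

*(b) For every fixed similarity, $x$ is $(\delta/2)$-served with probability at most $0.946+50KD(\delta)$.*

*Proof:* See Appendix A. ∎

At confidence $0.96$, therefore, $\lceil225/D(\delta)\rceil$ receivers suffice for accuracy $2\delta$, and $1/(4000D(\delta))$ are necessary for accuracy $\delta/2$. Formula (6) uses the optimal models, so it is a benchmark rather than a practical rule. It shows that inverse-square weighting, multiplied by one rectified affine factor, is always optimal up to constants.

### 5.2 Transfer Error with Training

Define the threshold

$$N_0=\begin{cases}\sqrt{K\log K},&s=2,\\ K^{s/(s+2)},&s\ge3.\end{cases}$$

**Theorem 2.** *Suppose Assumptions 1 and 2 hold and $K$ is sufficiently large.*

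*(a) For every $B\ge0$,*

$$\mathcal E(K,B)\ge c\,\big[\min\{K,\max\{N_0,B\}\}\big]^{-4/s}.$$

*(b) The untrained similarity (4) has error at most $CN_0^{-4/s}$.*

*(c) If $N_0\le N\le K$ and $B\ge CN\log\big(2N/K^{s/(s+2)}\big)$, then $\mathcal E(K,B)\le CN^{-4/s}$.*

*Proof:* See Appendix B. ∎

These bounds determine the exponent at every polynomial memory budget. For fixed $\beta\ge0$,

$$\lim_{K\to\infty}\frac{-\log\mathcal E(K,K^\beta)}{\log K}=\begin{cases}4/(s+2),&\beta\le s/(s+2),\\ 4\beta/s,&s/(s+2)\le\beta\le1,\\ 4/s,&\beta\ge1.\end{cases}$$

For $s\ge3$ the threshold has no logarithmic gap:

$$\frac{\mathcal E(K,B)}{\mathcal E(K,0)}\to0\quad\Longleftrightarrow\quad\frac{B}{K^{s/(s+2)}}\to\infty .$$

Necessity follows from (a) and (b). For sufficiency, apply (c) with $N/N_0$ tending to infinity slowly, and compare with (a) at $B=0$. In particular, a network of fixed size and precision cannot improve on the rate of (4), however it is trained.

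*Remark 1.* Part (a) also holds for real-valued parameters whose mutual information with $\Phi$ is at most $B$ bits. This is shown in Appendix B.2.

*Remark 2.* Suppose every base model lies within distance $\tau$ of its local optimum, with arbitrary dependence between these errors. Since the coefficients are convex, the square root of the transfer error changes by at most $\tau$.

### 5.3 Memory of Short-Range Similarities

A similarity has *range* $h$ if it vanishes whenever $|x-y|>h$. Algorithm 1 has range $h=3\sqrt s\,a$ and error $O(h^4)$. The next theorem shows that every scheme with these two properties needs the logarithm in Theorem 2(c).

**Theorem 3.** *Suppose Assumptions 1 and 2 hold with $s\ge3$, and fix $\kappa\ge1$. Let $N=h^{-s}\le K$. If a $B$-bit scheme uses only similarities of range $h$ and has error at most $\kappa h^4$, then*

$$B\ge c_\kappa N\log(N/N_0)-C_\kappa N,$$

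*where the positive constants may also depend on $\kappa$.*

*Proof:* See Appendix C. ∎

The optimal memory in this class is thus $\Theta(N\log(N/N_0))$ when $N/N_0$ exceeds a large constant and $N\le K/\log^2K$.

## 6 Performance Comparison

Table 1 evaluates the bounds for the two channel models of Section 3.2. All entries are theoretical orders of magnitude. The first row is the standard nearest-neighbor rate $K^{-2/s}$.

**Table 1.** Transfer error and memory.

| | Delay, angle ($s=2$) | Delay, angle, Doppler ($s=3$) |
|---|---|---|
| Error of copying the nearest model | $K^{-1}$ | $K^{-2/3}$ |
| Error of the best untrained similarity | $(K\log K)^{-1}$ | $K^{-4/5}$ |
| Memory that still gives no better rate | $\sqrt{K\log K}$ | $K^{3/5}$ |
| Error with unlimited memory | $K^{-2}$ | $K^{-4/3}$ |
| Memory needed for that error | between $K$ and $K\log K$ | between $K$ and $K\log K$ |

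Consider a target error $\epsilon$ with $s=3$. One can deploy on the order of $\epsilon^{-5/4}$ labeled receivers and use no training. Alternatively, one can deploy on the order of $\epsilon^{-3/4}$ receivers and store their positions. Once the number of receivers falls below a small constant times $\epsilon^{-5/4}$, the similarity already needs $\Omega(\epsilon^{-3/4})$ bits. Up to a logarithm, this is the full memory cost of the second option.

These statements are asymptotic. They do not conflict with the experiments in [1], where there are 18 receivers and a network can easily hold the whole deployment.

## 7 Conclusion

For smooth model families of constant norm, training a pairwise similarity improves the rate of zero-shot transfer only if it retains a polynomial amount of information about the deployment. We found the threshold for this information and the error exponent at every polynomial memory budget. We also characterized the best untrained similarity for arbitrary model distributions.

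Two gaps remain. We have not shown that the logarithm in Theorem 2(c) is necessary for similarities of unrestricted range. For $s=2$, our bounds locate the threshold only within a factor $\log\log K$.

## Appendix A: Proof of Theorem 1

### A.1 Key Lemma of Theorem 1

**Lemma 1.** *For i.i.d. random vectors $V_1,\dots,V_K$ in a Euclidean space,*

$$q:=\Pr\Big(\big\|\textstyle\sum_kV_k\big\|^2<\tfrac1{10}\sum_k\|V_k\|^2\Big)\le0.946 .$$

*Proof:* Draw $2K$ independent copies and match them into pairs uniformly at random. Split each pair between two groups by a fair coin. The groups are independent samples of size $K$, so both satisfy the inequality with probability $q^2$.

Condition on the $2K$ vectors. Let $\Sigma$ be the sum of their squared norms, and let $G,G'$ be the two group sums. If both groups satisfy the inequality, then $\|G\pm G'\|^2<\Sigma/5$. Since $G+G'$ does not depend on the split, we may assume $\|G+G'\|^2<\Sigma$.

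Put $X=\|G-G'\|^2$ and $\Gamma=\sum_{\text{pairs }\{k,l\}}\|V_k-V_l\|^2\le2\Sigma$. Given the matching, $X$ has mean $\Gamma$ and second moment at most $3\Gamma^2\le6\Sigma\Gamma$. Averaging over the matching gives

$$\mathbb EX=\Sigma+\frac{\Sigma-\|G+G'\|^2}{2K-1}\ge\Sigma,\qquad \mathbb EX^2\le6(\mathbb EX)^2 .$$

By the Paley–Zygmund inequality, $\Pr(X\ge\Sigma/5)\ge(4/5)^2/6=8/75$. Hence $q^2\le67/75$, and $q\le0.946$. ∎

### A.2 Proof of Theorem 1

Write $w_k=S(x,\phi_k)$, $Z_k=Z(x,\phi_k)$ and $V_k=w_k(\delta,Z_k)\in\mathbb R^{1+d}$. With $G=\sum_kw_kZ_k$ and $W=W(x)$, we have $\sum_kV_k=(\delta W,G)$.

*Part (a).* Let $S$ be given by (6). The gradient of the objective in (5) at $u$ is $2\mathbb E[w_1Z_1]$. Optimality on the unit ball gives $\mathbb E[w_1Z_1]=-\lambda u$, where $\lambda\ge0$ and $\lambda=0$ unless $\|u\|=1$. Put $m=\delta\,\mathbb Ew_1$. Then

$$D(\delta)=\mathbb E\|V_1\|^2=\mathbb E\big[w_1(\delta+\langle u,Z_1\rangle)\big]=m-\lambda .$$

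Thus $m\ge D(\delta)$ and $\|\mathbb E[w_1Z_1]\|=\lambda\le m$.

By Chebyshev's inequality, $\|\sum_k(V_k-\mathbb EV_k)\|\le Km/3$ except with probability $9D(\delta)/(Km^2)\le9/(KD(\delta))$. On this event, $\delta W\ge2Km/3$ and $\|G\|\le4Km/3$. Therefore $W>0$ and $\|G\|\le2\delta W$.

*Part (b).* Let $S$ be arbitrary, and put

$$\hat D=\sum_k\frac{(\delta+\langle u,Z_k\rangle)_+^2}{\delta^2+\|Z_k\|^2}.$$

If $x$ is $(\delta/2)$-served, the Cauchy–Schwarz inequality gives

$$0<\frac{\delta W}2\le\sum_kw_k(\delta+\langle u,Z_k\rangle)\le\Big(\hat D\sum_k\|V_k\|^2\Big)^{1/2}.$$

It follows that $\|\sum_kV_k\|^2\le\frac54\delta^2W^2\le5\hat D\sum_k\|V_k\|^2$. So either $\hat D\ge1/50$ or the event in Lemma 1 occurs. Since $\mathbb E\hat D=KD(\delta)$, Markov's inequality completes the proof. ∎

## Appendix B: Proof of Theorem 2

The lower bound tests a scheme at one random target in each of $N$ cells. We show that accuracy at these targets imposes $\Omega(N)$ well-conditioned linear constraints on the deployment. A single similarity can then suit only an exponentially small fraction of deployments.

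### B.1 Key Lemmas of Theorem 2

Divide the torus into $N=n^s\ge N_0$ cubes $Q_j$ of side $a=1/n$. Choose a *test point* $x_j$ in the concentric cube of side $a/2$ inside $Q_j$. Set

$$\delta=\eta a^2,\qquad\theta=\frac1{128s},\qquad\gamma=10^{-5},$$

where the constant $\eta\le\min\{1/2,c_0^2/64\}$ is fixed in Lemma 2. In this appendix, "served" means $\delta$-served. For $y\in Q_j$, let

$$\ell(y)=\frac1{\max\{\delta,\|Z(x_j,y)\|\}} .$$

Consider a similarity and a deployment of any finite size. Write $\xi_{ik}=\xi_k(x_i)$ and $Z_{ik}=Z(x_i,\phi_k)$. Points outside $Q_i$ have $\|Z_{ik}\|\ge c_0a/4$. If $x_i$ is served, then (3) and the Cauchy–Schwarz inequality give

$$\sum_{\phi_k\notin Q_i}\xi_{ik}\le\frac{32\eta}{c_0^2}\le\frac12,\qquad\sum_k\xi_{ik}\|Z_{ik}\|\le\sqrt{2\delta}. \tag{7}$$

If $x_i$ is served and $j\ne i$, define the interference

$$I_{ij}=\sum_{\phi_k\in Q_j}\xi_{ik}\|Z_{ik}\|\,\ell(\phi_k).$$

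Set $I_{ij}=0$ otherwise. Call an index $j$ *regular* if the following conditions hold:

- (R1) $x_j$ is served.
- (R2) $\sum_{\phi_k\in Q_j}\ell(\phi_k)^2\le\theta^2/\delta^2$.
- (R3) $\sum_i(I_{ij}+I_{ji})\le1/(8s)$.

The deployment is *good* for the similarity and the test points if at most $\gamma N$ indices are not regular.

**Lemma 2.** *Draw the test points uniformly from their cubes, independently of each other and of $(\Phi,\hat S)$. If $\eta$ is a sufficiently small constant and the scheme has error at most $\eta\delta^2$, then $\Phi$ is good for $\hat S$ with probability at least $1/2$.*

*Proof:* We bound the expected fraction of indices violating each condition.

For (R1), the average of the laws of the $x_j$ has density at most $2^s\le2^sp/p_0$. An unserved target has squared error greater than $\delta^2$. The expected fraction is therefore at most $2^s\eta/p_0$.

For (R2), we have

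$$\delta^2\,\mathbb E\sum_{\phi_k\in Q_j}\ell(\phi_k)^2\le p_1K\delta^2\int_{|t|\le\sqrt s\,a}\frac{dt}{\max\{\delta,c_0|t|\}^2}.$$

If $s\ge3$, the right side is at most $C\eta^2Ka^{s+2}\le C\eta^2$, because $N\ge N_0$. If $s=2$, it is at most

$$C\eta^2\log(1/\eta)\,\frac{K\log N}{N^2}\le C\eta^2\log(1/\eta),$$

for the same reason. By Markov's inequality, the expected fraction is at most $C\eta$.

For (R3), fix $i$ and condition on $\Phi$, $\hat S$ and $x_i$. This determines all $\xi_{ik}$ and $Z_{ik}$, and whether $x_i$ is served. For $j\ne i$, the point $x_j$ is still uniform. Since $s\ge2$, every $y\in Q_j$ satisfies

$$\mathbb E_{x_j}\ell(y)\le\Big(\frac2a\Big)^s\int_{|t|\le\sqrt s\,a}\frac{dt}{c_0|t|}\le\frac Ca .$$

By (7), $\mathbb E\sum_jI_{ij}\le C\sqrt{2\delta}/a\le C\sqrt\eta$. Summing over $i$ and applying Markov's inequality bounds the expected fraction by $C\sqrt\eta$.

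For small $\eta$, the three fractions sum to at most $\gamma/2$. One more application of Markov's inequality proves the lemma. ∎

The next lemma is the distance-to-a-subspace argument of [18].

**Lemma 3.** *Let $b$ be a vector of independent uniform $\{0,1\}$ bits, and let $\Pi$ be an orthogonal projection of rank $r\ge6400$. Then $\Pr(\|\Pi b\|\le\sqrt r/4)\le4e^{-r/100}$.*

*Proof:* Talagrand's inequality [19] states that a convex 1-Lipschitz function $f$ of independent $[0,1]$-valued variables, with median $m$, satisfies $\Pr(|f-m|\ge t)\le4e^{-t^2/4}$. In particular, $\mathbb E(f-m)^2\le16$. For $f=\|\Pi b\|$ we have $\mathbb Ef^2\ge r/4$, so $m\ge\sqrt r/2-4$. Now take $t=\sqrt r/4-4\ge\sqrt r/5$. ∎

**Lemma 4.** *For sufficiently large $N$, every fixed similarity $S$ and all fixed test points,*

$$\Pr(\Phi\text{ is good})\le5(2K+1)e^{-N/1000}.$$

*Proof:* Draw $y_1,\dots,y_{2K}$ independently from $P$. Let a uniform vector $b\in\{0,1\}^{2K}$ select the deployment $(y_k:b_k=1)$. It has size $K$ with probability at least $1/(2K+1)$, and given that event it is distributed as $\Phi$. It therefore suffices to fix the $y_k$ and prove that $\Pr(b\text{ is good})\le5e^{-N/1000}$.

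*Step 1: A common normalization.* Define

$$W_j(b)=\sum_kb_kS(x_j,y_k),\qquad W_j^{\rm in}(b)=\sum_{y_k\in Q_j}b_kS(x_j,y_k).$$

Call $j$ *heavy* for $b$ if $W_j^{\rm in}(b)\ge W_j^{\rm in}(\mathbf 1)/2$. These events are independent over $j$. Each has probability at least $1/2$, by the symmetry $b\mapsto\mathbf 1-b$. By Hoeffding's inequality, fewer than $N/4$ indices are heavy with probability at most $e^{-N/8}$.

If every good $b$ has fewer than $N/4$ heavy indices, we are done. Otherwise, fix a good $b^0$ with at least $N/4$ heavy indices. Let $J$ be the set of indices that are both heavy and regular for $b^0$, so that $|J|\ge N/4-\gamma N$. If $j\in J$ and $x_j$ is served under any selection $b$, then (7) gives

$$W_j(b)\le2W_j^{\rm in}(b)\le2W_j^{\rm in}(\mathbf 1)\le4W_j(b^0). \tag{8}$$

*Step 2: The linear constraints.* Fix $j\in J$ and an orthonormal basis $f_1,\dots,f_s$ of the range of $A_{x_j}$. For large $N$, (2) and Assumption 2 imply

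$$\sum_l|\langle f_l,Z(x_j,y)\rangle|\ge\tfrac12\|Z(x_j,y)\|\qquad(y\in Q_j).$$

By (R2) and $\theta<1$, each $y_k\in Q_j$ with $b_k^0=1$ has $\ell(y_k)=1/\|Z(x_j,y_k)\|$. By (7), these points carry at least half of $W_j(b^0)$. Hence one of the basis vectors, which we call $e_j$, satisfies

$$\sum_{y_k\in Q_j}b_k^0\,\frac{S(x_j,y_k)}{W_j(b^0)}\,|\langle e_j,Z(x_j,y_k)\rangle|\,\ell(y_k)\ge\frac1{4s}. \tag{9}$$

Define the matrix $Y\in\mathbb R^{J\times2K}$ by

$$Y_{ik}=\frac{S(x_i,y_k)}{W_i(b^0)}\,\langle e_i,Z(x_i,y_k)\rangle .$$

By (8),

$$|(Yb)_i|\le4\delta\quad\text{whenever $i\in J$ and $x_i$ is served under $b$.} \tag{10}$$

*Step 3: The constraints are well conditioned.* Define $T\in\mathbb R^{2K\times J}$ by

$$T_{kj}=b_k^0\,\mathbf 1\{y_k\in Q_j\}\,\ell(y_k)\operatorname{sign}\langle e_j,Z(x_j,y_k)\rangle .$$

Its columns have disjoint supports, so (R2) gives $\|T\|\le\theta/\delta$ in operator norm.

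By (9), the diagonal entries of $YT$ are at least $1/(4s)$. For $i\ne j$, we have $|(YT)_{ij}|\le I_{ij}$, with the interference computed for $b^0$. By (R3), the off-diagonal part of $YT$ has absolute row and column sums at most $1/(8s)$. Its operator norm is therefore at most $1/(8s)$.

The smallest singular value of $YT$ is thus at least $1/(8s)$. For every $v\in\mathbb R^J$,

$$\|Y^\top v\|\ge\frac{\|T^\top Y^\top v\|}{\|T\|}\ge\frac{\delta}{8s\theta}\|v\|=16\delta\|v\| . \tag{11}$$

*Step 4: Counting.* For any good $b$, the inequality in (10) holds on a set $J'\subseteq J$ that omits at most $\gamma N$ indices. There are at most $(e/\gamma)^{\gamma N}\le e^{N/1000}$ such sets. Each has size $r\ge N/4-2\gamma N\ge N/5$.

Let $Y'$ consist of the rows of $Y$ in $J'$, and let $\Pi$ project onto their span. By (11), $\Pi$ has rank $r$ and

$$\|\Pi b\|\le\frac{\|Y'b\|}{16\delta}\le\frac{\sqrt r}4 .$$

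Lemma 3 and a union bound over $J'$ give $\Pr(b\text{ is good})\le4e^{N/1000-N/500}=4e^{-N/1000}$. ∎

### B.2 Proof of Theorem 2(a)

Let $n$ be the least integer with $N=n^s\ge4000\max\{B,N_0\}$. Suppose a $B$-bit scheme has error at most $\eta\delta^2$. Lemmas 2 and 4, with a union bound over the list, give

$$\tfrac12\le2^Bq,\qquad q=5(2K+1)e^{-N/1000}.$$

This is false for large $K$. Consequently,

$$\mathcal E(K,B)\ge\eta\delta^2=\eta^3N^{-4/s}\ge c\max\{B,N_0\}^{-4/s}.$$

Separately, with probability at least $1/2$ no labeled receiver lies within $cK^{-1/s}$ of the target. On that event, (3) gives $\|\hat\omega(x)-\omega(x)\|\ge cK^{-2/s}$, and the same bound holds if $W(x)=0$. Hence $\mathcal E(K,B)\ge cK^{-4/s}$. The two bounds together prove (a).

For Remark 1, the good event has probability at least $1/2$ under the true law. It has probability at most $q$ when the parameters and $\Phi$ are made independent. Data processing for relative entropy, as used in [17], gives $B\ge\frac12\log_2(1/q)-1$. This is again false for large $K$. ∎

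### B.3 Proof of Theorem 2(b)

Fix $x$. Let $w=S(x,\phi)$ for the similarity (4), and let $Z=Z(x,\phi)$. The mean

$$m=\mathbb Ew=\int_{|t|\le h}\frac{dt}{r^2+|t|^2}$$

is of order $\log K$ for $s=2$ and of order $h^{s-2}$ for $s\ge3$. The linear term in (2) integrates to zero, so $\|\mathbb E[wZ]\|\le Ch^s$. Also, $\mathbb E[w^2\|Z\|^2]\le Cm$. The event $W(x)\ge Km/2$ therefore contributes at most

$$C\Big(\frac{h^{2s}}{m^2}+\frac1{Km}\Big)\le CN_0^{-4/s}$$

to the error.

A sum of independent nonnegative variables $X_k$ falls below its mean by $t$ with probability at most $\exp(-t^2/(2\sum_k\mathbb EX_k^2))$ [20]. Hence

$$\Pr\big(W(x)<Km/2\big)\le\exp\Big(-\frac{Km^2}{8\,\mathbb Ew^2}\Big).$$

For $s=2$, we have $\mathbb Ew^2\le C/r^2=CK$, so this probability is at most $e^{-c\log^2K}$. For $s\ge3$, we have $\mathbb Ew^2\le Cm/r^2$, so it is at most $e^{-c(h/r)^{s-2}}$. Both are $o(K^{-2})$, and the squared error never exceeds $4$. ∎

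### B.4 Proof of Theorem 2(c)

*Case $N\le K/\log^2K$.* Round $N$ down to an $s$th power, which affects only constants, and use Algorithm 1.

Each coordinate of $\Delta$ is a sum of $K$ independent centered terms. These are bounded by $CN/K$ and have total variance at most $CN/K$. Bernstein's inequality gives $\Pr(\|\Delta\|_\infty>1/8)\le CNe^{-cK/N}$. Further, $\mathbb E\|\Delta\|_1\le CN\sqrt{N/K}$, and moving one receiver changes $\|\Delta\|_1$ by at most $CN/K$. For large $C_1$, McDiarmid's inequality gives $\Pr(\|\Delta\|_1>C_1N\sqrt{N/K})\le e^{-cN}$. The replacement in Step 1 thus occurs with probability $o(K^{-2})$.

When there is no replacement, $\frac NKW(x)=\sum_j\beta_jm_j/\tilde m_j\ge7/9$. Since $\sum_j\beta_j(\tilde o_j-x)=0$, we also have

$$\frac NK\sum_kS(x,\phi_k)(\phi_k-x)=\sum_j\frac{\beta_j}{\tilde m_j}\big[(m_j-\tilde m_j)(o_j-x)+a(v_j-\tilde v_j)\big]=O(a^2).$$

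All receivers with positive weight lie within $3\sqrt s\,a$ of $x$. By (2), $\|\hat\omega(x)-\omega(x)\|\le Ca^2$, so the error is at most $CN^{-4/s}$.

After division by $a$, the stored vector lies in $\mathbb Z^\nu$ with $\nu=(s+1)N$. Its $\ell^1$ norm is at most $R=\lceil C_1N\sqrt{N/K}/a\rceil$. The number of such vectors is at most

$$2^\nu\binom{\nu+R}{\nu}\le\big(2e(1+R/\nu)\big)^\nu .$$

Since $\sqrt{N/K}/a=(N/K^{s/(s+2)})^{(s+2)/(2s)}$, the stated number of bits suffices.

*Case $N>K/\log^2K$.* Round $N$ down to an integer and use the scheme of Section 4.3. Its $O(N\log K)$ bits are within the stated budget. Two receivers share a cube with probability at most $p_1K^{2-3s}=o(K^{-2})$.

Let $R'$ be the largest distance from $x$ to a selected center, with $R'=\sqrt s$ if some orthant is empty. A union bound over the orthants gives $\Pr(R'>t)\le2^se^{-cNt^s}$, and hence $\mathbb E(R')^4\le CN^{-4/s}$. When no cube is shared, (2) gives

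$$\|\hat\omega(x)-\omega(x)\|\le C\big((R')^2+K^{-3}\big).$$

The error is again at most $CN^{-4/s}$. ∎

## Appendix C: Proof of Theorem 3

Constants in this appendix may also depend on $\kappa$. Put

$$\rho=Kh^{s+2}=(N_0/N)^{(s+2)/s},\qquad M=\rho^{-1/s},\qquad\delta=2\sqrt{\kappa/p_0}\;h^2 .$$

We may assume that $\rho$ is smaller than any fixed constant, since otherwise the claim holds by enlarging $C_\kappa$. The condition $N\le K$ gives $h^2\le\rho$. Thus $h$ is small, $\delta<1$, $M\ge8$ and $M\delta\le Ch$.

### C.1 Key Lemma of Theorem 3

**Lemma 5.** *Let the deployment be a Poisson process of intensity $Kp$. For every fixed similarity of range $h$ and every $x$, the probability that $x$ is $\delta$-served is at most $CM^{-1/2}$.*

*Proof:* Write $w_k=S(x,\phi_k)$ and $Z_k=Z(x,\phi_k)$. We split the event into two cases.

*Case 1: $x$ is served and some $\xi_k\ge1/M$.* Then $\|Z_k\|\le Ch$, and $Z_k$ lies within $M\delta$ of the span of the vector $\sum_{l\ne k}w_lZ_l$. The set of such vectors is determined by the other receivers and is covered by $Ch/(M\delta)$ balls of radius $2M\delta$. By Assumptions 1 and 2, the preimage of each ball under $Z(x,\cdot)$ has $P$-measure at most $C(M\delta)^s$. Mecke's formula bounds the probability of this case by

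$$CKh(M\delta)^{s-1}\le CKh^{2s-1}M^{s-1}\le C\rho M^{s-1}=C/M,$$

where we used $2s-1\ge s+2$.

*Case 2: $x$ is served and all $\xi_k<1/M$.* Generate the deployment from a Poisson process of intensity $2Kp$, retaining its points according to independent fair bits $b_k$. Only points of positive weight matter. For the larger process,

$$\mathbb E\sum_{w_k>0}\frac{\delta^2}{\|Z_k\|^2}\le CK\delta^2h^{s-2}\le C\rho .$$

This sum is at most $1/M$ except with probability $C\rho M\le C/M$. Condition on such a realization of the larger process.

Order its points by decreasing weight and condition on the first retained point. Discard the earlier points and give this one the index $1$. The later bits are still independent and fair. Put $v_k=w_k/\sum_{l\ge1}w_l$. The present case requires

$$v_k\le v_1<\frac1M\ \text{ for all }k,\qquad\Big\|v_1Z_1+\sum_{k\ge2}b_kv_kZ_k\Big\|\le\delta .$$

The first condition does not involve the remaining bits, so we may assume it holds.

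Let $\Lambda=\sum_k\min\{1,v_k^2\|Z_k\|^2/\delta^2\}$. At most $\Lambda$ indices have $v_k\|Z_k\|>\delta$. Applying the Cauchy–Schwarz inequality to the others gives

$$1=\sum_kv_k\le\frac\Lambda M+\sqrt{\frac\Lambda M}.$$

Hence $\Lambda\ge M/4$, and the terms with $k\ge2$ contribute at least $M/8$. For one of the $d$ coordinates, the corresponding entries $t_k$ of $v_kZ_k$ therefore satisfy $\sum_{k\ge2}\min\{1,t_k^2/\delta^2\}\ge M/(8d)$.

Esseen's concentration inequality [21], specialized to fair bits, states that

$$\sup_{z\in\mathbb R}\Pr\Big(\Big|\sum_kb_kt_k-z\Big|\le\delta\Big)\le C\Big(\sum_k\min\{1,t_k^2/\delta^2\}\Big)^{-1/2}$$

with an absolute constant. The conditional probability of Case 2 is thus at most $CM^{-1/2}$. ∎

### C.2 Proof of Theorem 3

Let $n=\lfloor1/(3h)\rfloor$. Take as targets a uniformly random translate of the grid of spacing $1/n$, independent of $(\Phi,\hat S)$. There are $N'=n^s$ targets, with $cN\le N'\le N$.

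For the given scheme, the expected fraction of targets that are not $\delta$-served is at most $\kappa h^4/(p_0\delta^2)=1/4$. At least half of the targets are therefore served with probability at least $1/2$.

Now fix the translate and one similarity of range $h$. The balls of radius $h$ around the targets are disjoint, so under a Poisson deployment the targets are served independently. By Lemma 5, at least half are served with probability at most $2^{N'}(CM^{-1/2})^{N'/2}$.

The Poisson deployment has exactly $K$ points with probability at least $1/(e\sqrt K)$, and given that event it is distributed as $\Phi$. A union bound over the list gives

$$\tfrac12\le2^B\,e\sqrt K\;2^{N'}\big(CM^{-1/2}\big)^{N'/2}.$$

Finally, $\log M=\frac{s+2}{s^2}\log(N/N_0)$, and $\log K\le CN$ because $N\ge N_0$. Taking logarithms yields $B\ge c_\kappa N\log(N/N_0)-C_\kappa N$. ∎
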